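\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\LARGE\bf On the gap around the kernel}
\medskip
\centerline{\LARGE\bf of random trees and random graphs}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\bf Abstract}
\textit{We measure the hole that surrounds the eigenvalue $0$ in the adjacency spectrum of a large uniform labeled tree. The limiting fraction of eigenvalues in $(0,\eps]$ is $\exp(-(\kappa+o(1))/\eps)$ as $\eps\to0$, and the smallest positive eigenvalue of a tree on $n$ vertices is asymptotic in probability to $\kappa/\log n$. The constant $\kappa$ is half the area of a convex plane domain, defined through a distributional equation that describes the kernel. The same tail holds, with a constant $\kappa(c)$, for the limiting spectrum of the random graph $G(n,c/n)$ for every $0<c<e$. As $c$ increases to $e$ the hole closes with an essential singularity: $\log\kappa(c)\sim-\Gamma_*(1-c/e)^{-1/6}$, with an explicit constant $\Gamma_*\approx10.24$.}

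\section{Introduction.}

Let $T_n$ be chosen uniformly among the labeled trees on $n$ vertices. Bauer and Golinelli \cite{BG} computed the mean dimension of the kernel of its adjacency matrix, which is asymptotic to $(2x_*-1)n$ with $x_*=e^{-x_*}$. The spectrum thus has a peak at $0$. In the simulations of Golinelli \cite{G} this peak stands in a hole, where the other eigenvalues are very rare.

The random graph $G(n,c/n)$ also has a peak at $0$. Its height is singular at $c=e$ \cite{BG2,BLS}, the point where leaf removal starts to leave a macroscopic core \cite{KS}. We ask how deep the hole is, and how it disappears when $c$ reaches $e$.

The mean empirical eigenvalue distributions of $T_n$ and $G(n,c/n)$ converge weakly \cite{BES,BL}. We call the limits $\mu_{\rm tree}$ and $\mu_c$. Both are symmetric.

For $0<c<e$, let $\xi\in(0,1)$ solve $\xi e^\xi=c$, so that $\xi=x_*$ when $c=1$. Consider the equation
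\begin{equation}\label{rde}
\alpha\ \stackrel{d}{=}\ 1+\sum_{k\ge1}\sum_{i=1}^{N_k}
\Big(\frac1{\alpha_{k,i,1}}+\cdots+\frac1{\alpha_{k,i,k}}\Big)^{-1},
\end{equation}
where $N_k$ is Poisson with mean $\xi^{k+1}/k!$, the $\alpha_{k,i,j}$ are copies of $\alpha$, and all these variables are independent. It has exactly one nonnegative solution with finite mean (Lemma \ref{lem:alpha}). We set $F(s)=\E e^{s\alpha}$ and
\begin{equation}\label{kappa}
\kappa(c)=\tfrac12\,{\rm Area}\,\{(y,z)\in\mathbb R^2:\ \xi^2F(y^2)F(z^2)\le1\}.
\end{equation}
This number is positive and finite. Our results are the following.

\begin{theo}\label{theo:tail}
i) Tail for trees:
$$\lim_{\eps\downarrow0}\ \eps\log\mu_{\rm tree}((0,\eps])=-\kappa(1).$$

ii) Gap of a finite tree: if $\lambda_+(T_n)$ is the smallest positive eigenvalue of $T_n$, then
$$\lambda_+(T_n)\,\log n\longrightarrow\kappa(1)\quad\text{in probability.}$$

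iii) Tail for graphs: for every fixed $0<c<e$,
$$\lim_{\eps\downarrow0}\ \eps\log\mu_c((0,\eps])=-\kappa(c).$$
\end{theo}

\begin{theo}\label{theo:crit}
As $c\uparrow e$,
$$\log\kappa(c)\sim-\Gamma_*\Big(1-\frac ce\Big)^{-1/6},\qquad
\Gamma_*=\Big(\frac{\zeta(3)^2}{3}\Big)^{1/6}\frac{\Gamma(1/6)^2}{\Gamma(1/3)}\approx10.24 .$$
\end{theo}

\begin{rem}
The kernel determines the size of its own hole. Take $c\le1$ and a Galton--Watson tree with Poisson$(c)$ offspring, and let $w$ be the diagonal entry, at the root, of the orthogonal projection onto the kernel. We shall see that $\alpha$ has the law of $1/w$ given $w>0$.
\end{rem}

\begin{rem}
The closest earlier result is due to Coste and Salez \cite{CS}: $\mu_c((0,\eps])$ is $o(\eps)$ for $c<e$ and is not $o(\eps)$ for $c>e$. For $c>1$, the absolutely continuous part of $\mu_c$ has an almost everywhere positive density \cite{BCS}. Tails of Lifshitz type have been studied for the Laplacian of $G(n,c/n)$ \cite{BR,KKM,HMT}. There $0$ is the bottom of the spectrum, whereas here it lies in the middle. The largest eigenvalues of $T_n$ are treated in \cite{ALO}.
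\end{rem}

\begin{rem}
We have no closed form for $\kappa(c)$, and we do not prove the analogue of \textit{ii)} for $G(n,c/n)$.
\end{rem}

Section \ref{sec:defs} fixes the notation. Section \ref{sec:lem} contains the lemmas, and Section \ref{sec:main} deduces the two theorems from them. Appendix \ref{app} works out some small cases.

\section{Definitions.}\label{sec:defs}

We write $C$ for constants that may change from line to line, and $\preceq$ for stochastic order. We use Mecke's formula: for a Poisson process $\mathcal X$ of intensity $\Pi$,
$$\E\sum_{x\in\mathcal X}\varphi(x,\mathcal X\setminus x)=\int\E\varphi(x,\mathcal X)\,\Pi(dx).$$
Throughout, $0<c<e$ and $h=1-\xi^2$, and $\kappa$ stands for $\kappa(c)$.

\begin{defin}
Let $\tau$ be a finite tree with root $o$ and adjacency matrix $A$. We denote by $\mu_\tau$ the spectral measure of $A$ at the unit vector $\delta_o$. The \textit{subtree} $\tau_v$ consists of $v$ and its descendants, and $g_v(\lambda)=\int(\lambda-x)^{-1}\mu_{\tau_v}(dx)$. Schur's complement formula gives
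\begin{equation}\label{schur}
\frac1{g_v}=\lambda-\sum_{w\text{ child of }v}g_w,\qquad\det(\lambda-A)=\prod_v\frac1{g_v}.
\end{equation}
\end{defin}

\begin{defin}
A vertex is \textit{free} if it has no free child, and \textit{tied} otherwise. In particular a childless vertex is free. We define rational functions $\alpha_v(\lambda)$ for every $v$, and $\beta_v(\lambda)$ for tied $v$, by
\begin{equation}\label{ab}
\alpha_v=1+\sum_{w\text{ tied child}}\beta_w,\qquad
\frac1{\beta_v}=\sum_{w\text{ free child}}\frac1{\alpha_w}-\lambda^2\alpha_v .
\end{equation}
\end{defin}

\begin{rem}
These functions are finite and positive at $\lambda=0$. By (\ref{schur}), $g_v=1/(\lambda\alpha_v)$ if $v$ is free and $g_v=-\lambda\beta_v$ if $v$ is tied. So for a free root $\mu_\tau(\{0\})=1/\alpha_o(0)$. For a tied root, $\delta_o$ is orthogonal to the kernel and
\begin{equation}\label{betaint}
\beta_o(\lambda)=\int\frac{\mu_\tau(dx)}{x^2-\lambda^2}.
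\end{equation}
Negative powers of an adjacency matrix will always be taken on its range.
\end{rem}

\begin{defin}\label{def:bad}
Fix $\eps,K>0$. Run the recursion (\ref{ab}) at $\lambda=\eps$ from the leaves up, with one change: a tied vertex for which $1/\beta_v\le\eps/K$ is declared \textit{bad}, and is left out of the sum defining $\alpha$ at its parent. The \textit{pruned tree} $\hat\tau$ is the component of the root once the edges joining bad vertices to their parents are removed. Removing a tied child does not change the type, free or tied, of any vertex.
\end{defin}

\begin{defin}
We write $t$ for the Galton--Watson tree with Poisson$(c)$ offspring. Let $t_0$ be a root with Poisson$(\xi)$ leaves, and let $t_{r+1}$ be a root joined to Poisson$(c)$ independent copies of $t_r$.
\end{defin}

\begin{rem}
The root of every $t_r$ is free with probability $e^{-\xi}=\xi/c$. So for $r\ge1$ it has Poisson$(\xi)$ free children and, independently for each $k\ge1$, Poisson$(\xi^{k+1}/k!)$ tied children with exactly $k$ free children. We can couple $t_r$ and $t$ so that their first $r$ generations agree. The adjacency operator of $t$ is almost surely essentially self-adjoint, and $\mu_c$ is its mean spectral measure at the root \cite{BLS}. Hence $\E\mu_{t_r}\to\mu_c$ weakly.
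\end{rem}

\begin{defin}
For a law $\nu$ on $[0,\infty]$, let $H_k=(1/\alpha_1+\cdots+1/\alpha_k)^{-1}$, with $\alpha_j$ independent of law $\nu$. Put
$$\Pi[\nu]=\sum_{k\ge1}\frac{\xi^{k+1}}{k!}\,{\rm Law}(H_k).$$
Let $\Psi\nu$ be the law of $1$ plus the sum of the points, or \textit{jumps}, of a Poisson process of intensity $\Pi[\nu]$. Equation (\ref{rde}) reads $\Psi\nu=\nu$. The map $\Psi$ preserves $\preceq$, so $\Psi^r\delta_1$ increases to a fixed point. From now on $\alpha$ is a variable with this law.
\end{defin}

The law of $\alpha_o(0)$ in $t_{r+2}$ is the image under $\Psi$ of its law in $t_r$. It therefore converges to the law of $\alpha$. For $c\le1$ the tree $t$ is finite, so its $\alpha_o(0)$ has exactly that law, and is independent of the type of the root. Finally we put
$$G(q)=1-\exp\big(-\xi(e^{\xi q}-1)\big).$$
Since $e^q-1<-\log(1-q)$, we have $G(q)<q$ for $0<q\le1$ and $\xi\le1$.

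\section{Six preparatory lemmas.}\label{sec:lem}

The first lemma is deterministic.

\begin{lem}\label{lem:count}
Let $\tau$ be a finite rooted tree.

i) The dimension of its kernel is the number of free vertices minus the number of tied ones. The number of positive eigenvalues is the number of tied vertices.

ii) If $1/\beta_v(\eps)>0$ for every tied $v$, there is no eigenvalue with $0<|\lambda|\le\eps$.

iii) The number of eigenvalues in $(0,\eps]$ is at most the number of bad vertices.
\end{lem}

\begin{rem}
For $c=1$ the root of $t$ is free with probability $x_*$, and \textit{i)} accounts for the value $x_*-(1-x_*)$ found in \cite{BG}.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:count}]
For \textit{i)}, count the order of vanishing at $0$ of the product in (\ref{schur}), and use the symmetry of the spectrum. In case \textit{ii)}, induction from the leaves shows that all $\alpha_v$ and $\beta_v$ are positive, finite and nondecreasing on $[0,\eps]$. So the product does not vanish on $(0,\eps]$.

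For \textit{iii)}, suppose that there are $N$ tied vertices, $b$ of them bad, and delete the bad ones. By \textit{i)} and \textit{ii)} the remaining forest has $N-b$ eigenvalues larger than $\eps$. By interlacing, $\tau$ has at least as many.
\end{proof}

The second lemma describes the solution of (\ref{rde}).

\begin{lem}\label{lem:alpha}
Let $s_*=\sup\{s:F(s)<\infty\}$.

i) The variable $\alpha$ is almost surely finite. If $L\ge1$ and $\PP(\alpha>L)\le h/2$, then $s_*\ge h^2/(24L)$.

ii) We have $0<s_*<\infty$ and $F(s_*)=\xi^{-2}$.

iii) If $\nu$ has finite mean, $\Psi^r\nu$ converges weakly to the law of $\alpha$.
\end{lem}

\begin{proof}
The number $q=\PP(\alpha=\infty)$ satisfies $q=G(q)$, so it vanishes. Let $F_r$ be the moment generating function of $\Psi^r\delta_1$. Then
$$\log F_{r+1}(s)=s+\xi^2(F_r(s)-1)+Q_r(s),\qquad Q_r(s)=\sum_{k\ge2}\frac{\xi^{k+1}}{k!}(\E e^{sH_k}-1),$$
where $H_k$ is built from $\Psi^r\delta_1$. As $H_k\le\min(\alpha_1,\alpha_2)$ for $k\ge2$,
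$$Q_r(s)\le e^{sL}-1+\PP(\alpha>L)(F_r(s)-1).$$
Take $s=h^2/(24L)$. If $F_r(s)\le1+h/2$, we get
$$\log F_{r+1}(s)\le h^2/8+(1-h/2)h/2\le\log(1+h/2).$$
This proves \textit{i)} by induction.

Let $Q=\lim Q_r$. It is finite and continuous on $[0,2s_*)$, because $\PP(H_k>y)\le\PP(\alpha>y)^2$ for $k\geq2$. By monotone iteration, $F(s)$ is the least solution $X\ge1$ of $\log X-\xi^2(X-1)=s+Q(s)$, and is infinite if there is no solution. The left side has its unique maximum at $X=\xi^{-2}$. So $s_*$ is the point where $s+Q(s)$ reaches this maximum, and \textit{ii)} follows.

For \textit{iii)}, realize $\Psi^r\nu$ as a random function $X_r(\mathbf b)$ of independent boundary values $\mathbf b$ of law $\nu$. This function is concave and nondecreasing, because sums and harmonic sums are. Put $f_r(x)=\E X_r(x,\dots,x)$, and let $x\ge1$ bound the mean of $\nu$. By Jensen's inequality and concavity,
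$$0\le\E[X_r(\mathbf b)-X_r(\mathbf 0)]\le f_r(x)-f_r(0)\le x\,(f_r(1)-f_r(0)).$$
Since $\Psi\delta_0=\delta_1$, the variable $X_r(\mathbf 0)$ has law $\Psi^{r-1}\delta_1$. Both $f_r(0)$ and $f_r(1)$ therefore tend to $\E\alpha<\infty$.
\end{proof}

We can now parametrize the boundary of the domain in (\ref{kappa}). For $a\ge0$ let $p(a)>0$ be the solution of
\begin{equation}\label{hj}
\xi^2F(p(a))\,F(a^2p(a))=1,\qquad\text{and put}\qquad I(a)=\int_0^ap .
\end{equation}
The function $p$ is continuous and decreasing, with $p(0)=s_*$, $p(\infty)=0$ and $p(1/a)=a^2p(a)$. The boundary point with $z/y=a$ has $y^2=p(a)$, so each quadrant of the domain has area $I(\infty)/2$. Thus $I$ is concave and
\begin{equation}\label{sym}
I(a)+I(1/a)=I(\infty)=\kappa .
\end{equation}
Convexity of $\log F$ shows that the domain is convex and that $p(1)\ge s_*/2$. As $\kappa=2I(1)$,
\begin{equation}\label{ks}
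s_*\le\kappa\le2s_* .
\end{equation}

The third lemma is the main estimate. It says that $I(a)/\eps$ is a lower bound for the exponential cost of pushing $\beta$ up to $a/\eps$.

\begin{lem}\label{lem:bad}
For every $\delta>0$ there is $K$ such that, for all small $\eps$ and all $r$,
$$\PP(\text{the root of $t_r$ is bad})\le e^{-(\kappa-\delta)/\eps}.$$
For $c\le1$ the same bound holds for $t$.
\end{lem}

\begin{proof}
The last sentence follows from the first by letting $r\to\infty$. Choose $U=(1-\eta)I$ with $0<\eta<1$, and $K$, so that $U(K)>\kappa-\delta$. By (\ref{hj}) and compactness there is $\vartheta>0$ with
\begin{equation}\label{slack}
\xi^2F(U'(a))\,F(U'(1/a))\le1-2\vartheta\qquad(0\le a\le\infty).
\end{equation}

\textit{A dominating recursion.} Let
$$\Phi(y,z)=1/\max(\eps/K,\ 1/y-\eps^2z).$$
Define $\Pi_\eps[\nu]$ and $\Psi_\eps$ like $\Pi[\nu]$ and $\Psi$, with $H_k$ replaced by $\Phi(H_k,\alpha_0)$, where $\alpha_0$ is one more independent variable of law $\nu$. The laws $\nu_r=\Psi_\eps^r\delta_1$ increase with $r$. Put $\Pi_0=0$ and $\Pi_{r+1}=\Pi_\eps[\nu_r]$. By induction, the pruned value of $\alpha_o$ in $t_r$ is dominated by $\nu_r$, and the root is bad with probability at most $c^{-1}\Pi_{r+1}(\{K/\eps\})$. Set
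$$V(y)=e^{U(\eps y)/\eps},\qquad W(y)=(1+y)V(y),\qquad M_r=\int W\,d\Pi_r .$$
It is enough to bound $M_r$ uniformly in $r$ and in small $\eps$.

\textit{Properties of the weight.} By concavity, $V$ and $W$ are submultiplicative, and $W(y)\le W_0(y)=(1+y)e^{(1-\eta)s_*y}$. Let $M_*=\E W_0(\alpha)$, which is finite.

If $y<K/\eps$, then $\Phi=\Phi(y,z)$ satisfies $0\le1/y-1/\Phi\le\eps^2z$, and so $\Phi/y\le1+K\eps z$. By (\ref{sym}) and concavity,
$$U(\eps\Phi)-U(\eps y)=U\Big(\frac1{\eps y}\Big)-U\Big(\frac1{\eps\Phi}\Big)\le\min\Big\{U(\eps z),\ \eps z\,U'\Big(\frac1{\eps\Phi}\Big)\Big\}.$$
If $y\ge K/\eps$, then $\Phi\le y$. Hence, for all $y$,
\begin{equation}\label{ratio}
\frac{W(\Phi(y,z))}{W(y)}\le\frac{1+K\eps z}{1+z}\,W(z),\qquad
\frac{W(\Phi(y,z))}{W(y)}\le(1+o(1))\,e^{zU'(1/\eps y)} .
\end{equation}
In the second bound, $o(1)$ is uniform in $y$ and in bounded $z$ as $\eps\to0$.

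\textit{The induction.} Let $M=3M_*/\vartheta$. Suppose that along some sequence $\eps\to0$ there is $r=r(\eps)$ with $M_r\le M<M_{r+1}$. Let $\alpha_0,\alpha_1,\alpha_2$ be independent with law $\nu_r$, and let $N$ be the number of jumps of $\alpha_1$. Submultiplicativity gives
\begin{equation}\label{moment}
\E[(N+2)W(\alpha_1)]\le W_0(1)(M+2)e^M=:C_M .
\end{equation}
So, along a subsequence, $\nu_r$ converges to a law $\nu_\infty$ with finite mean. From $\nu_r\preceq\Psi_\eps\nu_r$ we get $\nu_\infty\preceq\Psi\nu_\infty$. By Lemma \ref{lem:alpha} \textit{iii)}, $\nu_\infty$ is dominated by the law of $\alpha$.

Use the second bound in (\ref{ratio}) for $z$ below a large threshold, and the first bound together with (\ref{moment}) above it. We obtain, uniformly in $y$,
\begin{equation}\label{onestep}
\E W(\Phi(y,\alpha_0))\le W(y)\big(F(U'(1/\eps y))+o(1)\big)\le W(y)(\xi^{-2}+o(1)).
\end{equation}
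We now split $M_{r+1}$ into three parts.

The terms $k\ge2$ contribute at most $(1+o(1))\E W(\min(\alpha_1,\alpha_2))$. The part of this expectation where the minimum exceeds $L$ is at most $C_M\PP(\alpha_2>L)$. Letting $L\to\infty$ after $\eps\to0$, we see that these terms contribute at most $M_*+o(1)$.

The term $k=1$ is $\xi^2\E W(\Phi(\alpha_1,\alpha_0))$. Fix $L\ge1$. On the event that all jumps of $\alpha_1$ are at most $L$ we have $\alpha_1\le1+LN$, so that $W_0(\alpha_1)$ restricted to this event is uniformly integrable. By (\ref{onestep}) this event contributes at most $M_*+o(1)$.

On the complementary event we apply Mecke's formula to the largest jump. The contribution is at most
$$\xi^2\int_{y>L}\Pi_r(dy)\ \E\big[W(\Phi(y+\alpha_1,\alpha_0))\,;\ \text{all jumps of $\alpha_1$ are}\le y\big].$$
Inside this expectation,
$$\frac{W(y+\alpha_1)}{W(y)}\le
\begin{cases}(1+L^{-1/2})\,e^{\alpha_1U'(\eps y)}&\text{if }\alpha_1\le\sqrt L,\\
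(N+2)\,W(\alpha_1)/\sqrt L&\text{if }\alpha_1>\sqrt L.\end{cases}$$
By (\ref{onestep}), (\ref{moment}) and (\ref{slack}), the contribution is at most
$$\big((1+L^{-1/2})(1-2\vartheta)+C_ML^{-1/2}+o(1)\big)M .$$
For large $L$ this is at most $(1-\vartheta)M+o(1)$. Altogether $M_{r+1}\le M-M_*+o(1)$, a contradiction.
\end{proof}

For $c>1$ the tree $t_r$ typically contains many bad vertices when it reaches generation $r$. The fourth lemma shows that they have little effect at the root.

\begin{lem}\label{lem:upper}
For every $0<\delta<\kappa$ there is $C$ such that, for all $r$ and $\eps>0$,
$$\E\mu_{t_r}(\{0<|\lambda|\le\eps\})\le Ce^{-(\kappa-\delta)/\eps}.$$
\end{lem}

\begin{proof}
We iterate a Sylvester equation, as in the Davis--Kahan theorem. Let $b$ be the bound of Lemma \ref{lem:bad}. Let $A$ and $\hat A$ be the adjacency matrices of $t_r$ and of the pruned tree $\hat t_r$. For $\varphi$ supported on $\hat t_r$, write $A\varphi=\hat A\varphi+D\varphi$. The vector $D\varphi$ is supported on the bad children of vertices of $\hat t_r$, where it takes the value of $\varphi$ at the parent.

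The bad children of a vertex and its other children form independent Poisson processes, and whether the vertex is itself bad depends only on the latter. So, given $\hat t_r$, the number of bad children of each of its vertices is Poisson with mean at most $cb$. If $\varphi$ is a function of $\hat t_r$, it follows that
$$\E[\|D\varphi\|^2\mid\hat t_r]\le cb\,\|\varphi\|^2 .$$

Let $\eps'<\eps$ and let $P$ be the spectral projection of $A$ on $[-\eps',\eps']$. Suppose that the root is not bad. By Lemma \ref{lem:count}, $\hat A$ has no eigenvalue with $0<|\lambda|\le\eps$. Let $\varphi_0=\hat A\delta_o$ and $\varphi_{k+1}=\hat A^{-1}\varphi_k$, so that $\|\varphi_{k+1}\|\le\eps^{-k}$. Iterating $P\varphi_k=AP\varphi_{k+1}-PD\varphi_{k+1}$ gives
$$\|PA\delta_o\|\le\|D\delta_o\|+\sum_{k\ge0}(\eps')^k\|D\varphi_{k+1}\| .$$
If the root is bad we simply use $\|PA\delta_o\|\le\eps'$. Thus, for small $\eps$,
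$$\E\int_{|\lambda|\le\eps'}\lambda^2\,d\mu_{t_r}\le Cb\,(1-\eps'/\eps)^{-2}.$$
Take $\eps'/\eps$ fixed and close to $1$, apply Lemma \ref{lem:bad} with a smaller $\delta$, and sum over dyadic ranges of $|\lambda|$.
\end{proof}

The fifth lemma produces small eigenvalues at the matching cost.

\begin{defin}
A \textit{chain} in a rooted tree is a descending path $o=u_1,u_2,\dots,u_{2m}$ such that all children of the $u_i$ outside the path are tied. Summing over these side children $w$ of $u_i$, we set
$$m_i=1+\sum_w\beta_w(0),\qquad m_i'=\sum_w\|A_{\tau_w}^{-2}\delta_w\|^2 .$$
Starting from $y_1=1$ and $z_0=0$, let
\begin{equation}\label{yz}
z_j=z_{j-1}+\lambda m_{2j-1}y_j,\qquad y_{j+1}=y_j-\lambda m_{2j}z_j .
\end{equation}
The chain is an \textit{$(\eps,L)$-chain} if all $m_i$ and $m_i'$ are at most $L$ and, for $\lambda=\eps$, the first $j$ with $y_{j+1}\le0$ is $j=m$.
\end{defin}

\begin{lem}\label{lem:chain}
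i) For each $L$ there are $c_1,C_1>0$ such that the following holds for small $\eps$. If a tree has an $(\eps,L)$-chain, there are $\lambda\in[c_1\eps,\eps]$ and a vector $\psi$ with
$$\psi(o)=1,\qquad c_1/\eps\le\|\psi\|^2\le C_1/\eps,\qquad\|(A-\lambda)\psi\|\le C_1\eps^{3/2}.$$

ii) For each $\delta>0$ there is $L$ such that, for small $\eps$ and then large $r$, the tree $t_r$ has an $(\eps,L)$-chain with probability at least $e^{-(\kappa+\delta)/\eps}$. For $c=1$ the same holds for $t$, even if we also require $|t|\le C/\eps$ for a suitable $C$.
\end{lem}

\begin{proof}
For $\lambda=\eps$, step $j$ of (\ref{yz}) increases the polar angle $\omega$ of $(y,z)$ by
\begin{equation}\label{angle}
\eps\,(m_{2j-1}\cos^2\omega+m_{2j}\sin^2\omega)+O(\eps^2)\ \ge\ \eps/2 .
\end{equation}
The chain ends when $\omega$ reaches $\pi/2$, so $m\le C/\eps$.

Let $\lambda\le\eps$ be the least positive value at which one of $y_2,\dots,y_{m+1}$ vanishes. At this value $y_j$ decreases and $z_j$ increases with $j$, so $y_{m+1}=0$. We have $z_m\le\lambda Lm$ and $1\le\lambda Lmz_m$. Hence $\lambda\ge c_1\eps$, and all $y_j,z_j$ are bounded.

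Put $\psi_{2j-1}=(-1)^{j-1}y_j$ and $\psi_{2j}=(-1)^{j-1}z_j$. Then $\psi_{i+1}+\psi_{i-1}=\lambda m_i\psi_i$, with $\psi_0=\psi_{2m+1}=0$. Give $\psi$ the value $\psi_i$ at $u_i$. On the subtree of a side child $w$ of $u_i$, give it the value
$$-\psi_i\,(A_{\tau_w}^{-1}\delta_w+\lambda A_{\tau_w}^{-2}\delta_w).$$
By (\ref{betaint}) and the symmetry of $\mu_{\tau_w}$, we have $\psi(w)=-\lambda\beta_w(0)\psi_i$. So $(A-\lambda)\psi$ vanishes on the path. On $\tau_w$ it equals $\lambda^2\psi_iA_{\tau_w}^{-2}\delta_w$. This gives the two upper bounds in \textit{i)}. The lower bound on $\|\psi\|$ holds because $y_j$ goes from $1$ to $0$ in steps of size $O(\eps)$.

We turn to \textit{ii)}. By Mecke's formula, the mean number of $(\eps,L)$-chains in $t_r$ is $Z/c$, where
$$Z=\sum_m\xi^{2m}\,\PP\big(\text{$(m_i,m_i')_{i\le2m}$ satisfies the conditions for an $(\eps,L)$-chain}\big).$$
Here each edge has given a factor $c$, and each vertex a factor $e^{-\xi}$ for having no free side child. The pairs $(m_i,m_i')$ are independent, with laws that do not depend on $m$. As $r\to\infty$ the law of each $m_i$ tends to that of $\alpha$. By Lemma \ref{lem:upper}, $\E m_i'$ is bounded uniformly in $i$ and $r$.

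Fix $\eta>0$. Given the angle $\omega$ before step $j$, let $a=\tan\omega$. Reweight the two pairs used in this step by
$$\exp\big((1+\eta)(p(a)m_{2j-1}+p(1/a)m_{2j})\big),$$
and restrict all four of their entries to be at most $L$. By (\ref{hj}), monotone convergence and compactness of $[0,\infty]$, we can choose $L$ independent of $\eps$ so that the normalizing constant is at least $\xi^{-2}$ for all $a$ and all large $r$.

The function $J(\omega)=I(\tan\omega)$ is $C^1$ on $[0,\pi/2]$, with $J'\cos^2\omega=p(a)$ and $J'\sin^2\omega=p(1/a)$. By (\ref{angle}), the sum of $p(a)m_{2j-1}+p(1/a)m_{2j}$ over all steps is therefore $(\kappa+o(1))/\eps$, whatever the values of the $m_i\le L$. Under the reweighted law the recursion stops with probability one. Consequently
$$Z\ge\exp\big(-(1+\eta)(\kappa+o(1))/\eps\big).$$

By induction on (\ref{ab}), a tree with tied root has at most $\beta_o(0)$ chains. If one of them is an $(\eps,L)$-chain, then $\beta_o(0)=m_2+m_4+\dots+m_{2m}\le C/\eps$. The probability that an $(\eps,L)$-chain exists is thus at least $\eps Z/C$.

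For $c=1$ the tree $t$ is finite. The same proof applies to it, and we may add the restriction that the side subtrees of each $u_i$ have at most $L$ vertices in total.
\end{proof}

The last lemma concerns $h$ small. It provides approximate solutions of (\ref{rde}) that are spread over many logarithmic scales. Given $\theta\in[1/2,2]$ and $0<\eta\le1/100$, put
$$\sigma(q)=hq+\frac{q^3}6,\qquad\rho(q)=\min\{\theta^3\sigma(q),\eta^3q^2\},\qquad
v(q)=\Big(\frac3{2\zeta(3)}\int_0^q\rho\Big)^{1/3}.$$
Note that $v(q)\le\eta q$. Let $q(\ell)$, $\ell\in\mathbb R$, solve $q'=-v(q)$ with $q(0)=1$. For $0\le m<1$, let $\chi_m$ be the law on $[0,\infty)$ with
$$\chi_m((e^\ell,\infty))=(\min\{q(\ell),1\}-m)_+ .$$
Let $S_m$ be the sum of the jumps of a Poisson process of intensity $\Pi[\chi_m]$.

\begin{lem}\label{lem:front}
There is an absolute constant $C$ such that, if $\ell\ge0$ and $q=q(\ell)\ge m$,
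\begin{align*}
\PP(S_0>e^\ell)&\le G(q)+\rho(q)+C\eta\,\sigma(q),\\
\PP(S_m>e^\ell)&\ge G(q-m)+\rho(q)-C\eta\,\sigma(q).
\end{align*}
\end{lem}

\begin{rem}
The proof rests on a near cancellation between adding two large values in series and combining them in parallel. The same cancellation governs the critical series--parallel graph of Hambly and Jordan \cite{HJ}, where the constant $\zeta(3)$ was found by Chen, Duquesne and Shi \cite{CDS} and by Morfe \cite{Mo}. We borrow from that setting the use of logarithmic variables and of comparison with solutions of a differential equation.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:front}]
Let $f=-q'=v(q)$ and $k=-f'/f=v'(q)$. The logarithmic derivative $q\rho'/\rho$ lies in $[1,3]$, so $qv'/v$ lies in $[2/3,4/3]$. Hence $f$ is decreasing in $\ell$, and $\log q$, $\log f$, $\log k$ are Lipschitz in $\ell$ with constants $\eta$, $2\eta$, $6\eta$. Also $2\zeta(3)f^2k=\rho(q)$. Below, $q$, $f$, $k$ without argument are evaluated at $\ell$.

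Let $\mathcal D=\{a,b>0:e^{-a}+e^{-b}>1\}$ and
$$P_\pm=\iint_{\mathcal D}f(\ell\mp a)f(\ell\mp b)\,da\,db=O(f^2).$$
We have $\iint_{\mathcal D}a\,da\,db=-\int_0^\infty a\log(1-e^{-a})\,da=\zeta(3)$. Integrating the derivative of $x\mapsto f(\ell+xa)f(\ell+xb)$ over $[-1,1]$ gives
\begin{equation}\label{cancel}
\tfrac12(P_+-P_-)=2\zeta(3)f^2k\,(1+O(\eta))=\rho(q)(1+O(\eta)).
\end{equation}

\textit{Jumps above $e^\ell$.} Under $\chi_m$ we have $\PP(H_j>e^\ell)=(q-m)^j-D_j$, where $D_j$ is the probability that the $j$ variables exceed $e^\ell$ while $H_j$ does not. Here $D_1=0$ and $D_2\le P_-$, with equality if $m=0$.

For $j\ge3$, write the two smallest variables as $e^{\ell+a}\le e^{\ell+b}$. The event forces $a\le\log j$ and $e^{-a}+(j-1)e^{-b}\ge1$. This region has area $O(j)$, so $D_j\le Cj^3f^2q^{j-2}$. Therefore $\Sigma=\Pi[\chi_m]((e^\ell,\infty))$ satisfies
\begin{equation}\label{above}
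\Sigma=\xi(e^{\xi(q-m)}-1)-\tfrac12\xi^3D_2+O(qf^2).
\end{equation}

\textit{Jumps below $e^\ell$.} The derivative of $\log H_j$ with respect to the logarithm of the smallest variable is at least $1/j$. So the density of $\log H_j$ at $x\ge0$ is at most $j^2f(x)q(x)^{j-1}$, and at $x<0$ it is at most $j^2f(x)$. The intensity of the logarithms of the jumps thus equals $f(x)(1+O(h+q(x)))$ for $0\le x\le\ell$, and is $O(f(x))$ for $x<0$.

Divide the jumps in $(0,e^\ell]$ by $e^\ell$ and list them as $X_1\ge X_2\ge\cdots$, completed by zeros. Their intensity $\gamma$ is at most $Cfx^{-1.1}dx$ on $(0,1]$. The mean number of unordered pairs with sum larger than $1$ is
$$\tfrac12P_++O((q+h)f^2).$$
Indeed, the part of $\mathcal D$ with $\max(a,b)>\ell$ contributes $O(f^2e^{-\ell/2})=O(qf^2)$.

This mean number differs from $\PP(\sum X_i>1)$ by $O(f^3)$, as we now check. By Mecke's formula, it exceeds $\PP(X_1+X_2>1)$ by a nonnegative amount that is at most
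$$\iint_{x_2\le x_1,\ x_1+x_2>1}\gamma((x_2,1])\,\gamma(dx_1)\gamma(dx_2)=O(f^3).$$
Next, the jumps below $x_2$ add up to more than $u$ with probability at most $u^{-1/2}\int_0^{x_2}x^{1/2}\gamma(dx)\le Cfx_2^{0.4}u^{-1/2}$. So $\PP(X_1+X_2\le1<\sum X_i)$ is at most
$$Cf^3\iint_{x_2\le x_1,\ x_1+x_2\le1}x_1^{-1.1}x_2^{-0.7}(1-x_1-x_2)^{-1/2}\,dx_1dx_2=O(f^3).$$

Finally,
$$\PP(S_m>e^\ell)=1-e^{-\Sigma}+e^{-\Sigma}\,\PP\Big(\sum X_i>1\Big).$$
By (\ref{above}) this equals $G(q-m)+\frac12(P_+-D_2)+O((q+h)f^2)$. Since $f\le\eta q$, the error is $O(\eta^2\sigma(q))$, and (\ref{cancel}) concludes the proof.
\end{proof}

\section{Main proofs.}\label{sec:main}

\begin{proof}[Proof of Theorem \ref{theo:tail}]
We begin with \textit{iii)}. The upper bound follows from Lemma \ref{lem:upper} and the convergence $\E\mu_{t_r}\to\mu_c$, applied to open intervals.

For the lower bound, fix $\delta>0$ and suppose that $t_r$ has an $(\eps,L)$-chain. Take $\psi$ as in Lemma \ref{lem:chain}. Let $P$ be the spectral projection on
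$$\mathcal I=[c_1\eps/2,(1+\delta)\eps].$$
Then $\|\psi-P\psi\|=O(\eps^{1/2})$, so $\langle P\delta_o,\psi\rangle\ge1/2$ and $\mu_{t_r}(\mathcal I)\ge\eps/(4C_1)$. As $\mathcal I$ is closed, we get
$$\mu_c(\mathcal I)\ge\frac{\eps}{4C_1}\,e^{-(\kappa+\delta)/\eps}.$$
Since $\delta$ is arbitrary, \textit{iii)} follows.

From now on $c=1$. With a uniform root, and a uniform ordering of children, $T_n$ has the shape of $t$ conditioned on $|t|=n$. We refer to \cite{J} for this and for the other standard facts on $T_n$ used below. Let $\pi_k=\PP(|t|=k)=e^{-k}k^{k-1}/k!$, which is of order $k^{-3/2}$.

\textit{Existence of small eigenvalues.} Call \textit{pattern} a rooted tree whose root has exactly two children: a leaf, and the root $o$ of a tree with an $(\eps,L)$-chain and at most $C/\eps$ vertices. By Lemma \ref{lem:chain}, $t$ is a pattern with probability at least $\frac12e^{-2}e^{-(\kappa+\delta)/\eps}$.

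Suppose that a pattern occurs as a subtree of $T_n$. Extend its vector $\psi$ by $-1$ at the leaf and by $0$ at all other vertices. Then $(A-\lambda)\psi$ vanishes at the root of the pattern and outside it, and its norm is $O(\eps)=O(\eps^{3/2})\|\psi\|$. Disjoint patterns give vectors and errors with disjoint supports. By the min-max principle, $N$ disjoint patterns therefore force at least $N$ eigenvalues in $\mathcal I$, for small $\eps$.

List the numbers of children in $T_n$ in depth-first order, and apply a uniform cyclic shift. The result is a sequence of independent Poisson$(1)$ variables conditioned to have sum $n-1$, an event of probability of order $n^{-1/2}$. A stretch of this sequence that encodes a tree corresponds to a subtree of $T_n$. Cut the sequence into blocks of length $\lceil C/\eps\rceil+2$. Before conditioning, the number of blocks that begin with a pattern is binomial, with mean at least
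$$\bar N=n\eps\,e^{-(\kappa+\delta)/\eps}/C'.$$
So $T_n$ has at least $\bar N/2$ eigenvalues in $\mathcal I$, except with probability $C\sqrt n\,e^{-\bar N/8}$. For fixed $\eps$ this gives the lower bound in \textit{i)}. For $\eps=(\kappa+2\delta)/\log n$ it gives
$$\lambda_+(T_n)\le(1+\delta)(\kappa+2\delta)/\log n$$
with probability tending to $1$.

\textit{Absence of smaller eigenvalues.} A \textit{branch} is one of the two trees obtained by removing an edge, rooted at its end of that edge. By Cayley's formula, the mean number of branches of $T_n$ with $k$ vertices and a bad root is
\begin{equation}\label{branches}
n\,\frac{\pi_{n-k}}{\pi_n}\,\PP(|t|=k,\ \text{the root of $t$ is bad}).
\end{equation}
For a uniform root of $T_n$, such a branch is a subtree with probability $(n-k)/n$. Summing over $k\le n/2$ and $k>n/2$ separately, and using Lemma \ref{lem:bad}, we find that the mean number of bad vertices is at most $Cne^{-(\kappa-\delta)/\eps}+C\sqrt n$. Lemma \ref{lem:count} \textit{iii)} now gives the upper bound in \textit{i)}.

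To finish \textit{ii)} we choose the root with more care. Start from a uniform root and move repeatedly to the child with the largest subtree. Given the sizes seen so far, the current subtree is a uniform rooted tree. If it has at least two vertices, its root has a childless child with probability bounded away from $0$, since this probability is positive for each size and tends to $1-e^{-1/e}$. Let $o$ be the first vertex met that has such a child and whose subtree has at most $n/2$ vertices.

With probability tending to $1$, all degrees are at most $\log n$, and $o$ is found within $\log\log n$ steps after the size falls to $n/2$ or less. Its subtree then has at least
$$n'=n/(2\log n)^{2+\log\log n}=n^{1-o(1)}$$
vertices. Reroot $T_n$ at $o$. The subtree of every other vertex is now a branch with at most $n-n'$ vertices.

Let $\eps_1=(\kappa-2\delta)/\log n$, with $\delta$ small. By (\ref{branches}) and Lemma \ref{lem:bad}, the mean number of such branches with a bad root, at the parameter $\eps_1$, is at most
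$$n^{1+o(1)}e^{-(\kappa-\delta)/\eps_1}\to0 .$$
So we may assume that no vertex other than $o$ is bad. Put $\eps=(1-\delta)\eps_1$. By Lemma \ref{lem:count} and (\ref{betaint}), every tied $w\ne o$ satisfies $0<\beta_w(\eps)\le\beta_w(0)/\delta$. Hence $\alpha_o(\eps)\le\alpha_o(0)/\delta$.

The probability that $\alpha_o(0)>C\log n$ for some choice of the root is at most $n\pi_n^{-1}\PP(\alpha>C\log n)$. This tends to $0$ for large $C$, by Lemma \ref{lem:alpha}. Since $o$ has a childless child,
$$1/\beta_o(\eps)\ge1-\eps^2\alpha_o(\eps)\ge1-\eps^2\delta^{-1}C\log n>0 .$$
Lemma \ref{lem:count} \textit{ii)} gives $\lambda_+(T_n)>\eps$, which completes the proof of \textit{ii)}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:crit}]
From $c=\xi e^\xi$ we get $h\sim1-c/e$. By (\ref{ks}) it suffices to show that $\log s_*\sim-\Gamma_*h^{-1/6}$. We use Lemma \ref{lem:front}, together with the expansion
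\begin{equation}\label{Gexp}
G(q)=q-\sigma(q)\,(1+O(q+h)).
\end{equation}

\textit{Length of the profile.} Fix $\theta$ and $\eta$, and let $\ell(u)=\int_u^1dq/v(q)$ be the point where the profile $q(\cdot)$ takes the value $u$. For $h^{0.9}\le q\le h^{0.1}$ and $h$ small we have $\rho(q)=\theta^3\sigma(q)$, and uniformly in this range
$$v(q)^3\sim\frac{3\theta^3}{2\zeta(3)}\Big(\frac{hq^2}2+\frac{q^4}{24}\Big).$$
The substitution $q=\sqrt{12h}\,x$ gives
$$\ell(2h^{0.9})-\ell(h^{0.1})\sim\frac{\sqrt{12}}{\theta}\Big(\frac{\zeta(3)}9\Big)^{1/3}h^{-1/6}\int_0^\infty\frac{dx}{(x^2+x^4)^{1/3}}=\frac{\Gamma_*}\theta\,h^{-1/6},$$
because the integral equals $\Gamma(1/6)^2/(2\Gamma(1/3))$. On $(0,1]$ we have $v(q)^3\ge\frac{3}{8\zeta(3)}q\rho(q)$. So the ranges $[h^2,2h^{0.9}]$ and $[h^{0.1},1]$ contribute only $O(h^{-1/30})$ to the length, and also $\ell(h^2)\sim\Gamma_*h^{-1/6}/\theta$.

\textit{Lower bound on $s_*$.} Take $\theta<1$. By (\ref{Gexp}) there is $q_1>0$ such that $G(q)\le q-\frac12(1+\theta^3)\sigma(q)$ for $q\le q_1$ and small $h$. On $[q_1,1]$, the difference $q-G(q)$ is bounded below by a positive constant independent of $\xi\le1$, while $\rho\le\eta^3$. So for small $\eta$, Lemma \ref{lem:front} gives a constant $c_2>0$ such that
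$$\PP(S_0>e^\ell)\le(1-c_2h)\,q(\ell)\qquad(\ell\ge0).$$

We claim that $h^2+S_0$ is dominated by $\chi_0$ for small $h$. For $\ell\ge2h^2$,
$$\PP(h^2+S_0>e^\ell)\le\PP(S_0>e^{\ell-2h^2})\le(1-c_2h)\,e^{2\eta h^2}q(\ell)\le q(\ell).$$
For $0\le\ell<2h^2$ we use $\PP(S_0>0)\le1-e^{-e}\le q(\ell)$. For $\ell<0$ there is nothing to prove.

Let $\nu$ be $\chi_0$ dilated by the factor $h^{-2}$. Sums and harmonic sums are homogeneous, so the claim says that $\Psi\nu\preceq\nu$. As $\delta_1\preceq\nu$, the law of $\alpha$ is dominated by $\nu$. Thus $\PP(\alpha>L)\le h^2$ for $L=h^{-2}e^{\ell(h^2)}$. Lemma \ref{lem:alpha} \textit{i)} yields
$$\log s_*\ge-(1+o(1))\,\Gamma_*h^{-1/6}/\theta .$$

\textit{Upper bound on $s_*$.} Take $\theta>1$, $\eta$ small, and $m=h^{0.9}$. For $m\le q(\ell)\le h^{0.1}$, Lemma \ref{lem:front} and (\ref{Gexp}) give
$$\PP(S_m>e^\ell)\ge q(\ell)-m+(\theta^3-1-C\eta-o(1))\,\sigma(q(\ell))\ge q(\ell)-m .$$
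So the tail of $S_m$ is at least that of $\chi_m$ at every point $e^\ell$ with $\ell\ge\ell(h^{0.1})$.

Let $\nu$ be $\chi_m$ dilated by the factor $e^{-\ell(h^{0.1})}$. Then the tail of $\Psi\nu$ is at least that of $\nu$ on $[1,\infty)$. The same is true below $1$, where the tail of $\Psi\nu$ equals $1$. Hence $\nu\preceq\Psi\nu$. As $\nu$ has bounded support, Lemma \ref{lem:alpha} \textit{iii)} shows that it is dominated by the law of $\alpha$. In particular
$$\PP(\alpha>y)\ge m\qquad\text{for }\log y=\ell(2m)-\ell(h^{0.1}).$$
Now $me^{s_*y}\le F(s_*)=\xi^{-2}$, so $s_*\le Cy^{-1}\log(1/h)$, and
$$\log s_*\le-(1+o(1))\,\Gamma_*h^{-1/6}/\theta .$$
We conclude by letting $\theta\to1$ in both bounds.
\end{proof}

\appendix

\section{Examples of small eigenvalues.}\label{app}

The examples below illustrate the recursion (\ref{ab}) and formula (\ref{kappa}). They are not used in the proofs.

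\begin{exam}
Take a single edge. The lower vertex is free and the root is tied, with $\beta_o=1/(1-\lambda^2)$. The pole at $\lambda=1$ is the positive eigenvalue.
\end{exam}

\begin{exam}
Take a path on $2m$ vertices, rooted at one end. It is a chain with all $m_i=1$, and its smallest positive eigenvalue is $2\sin\frac\pi{4m+2}$. To bring this eigenvalue down to $\eps$ one needs $2m\sim\pi/\eps$, at a cost $\xi^{2m}$. This corresponds to replacing $F(s)$ by the smaller function $e^s$ in (\ref{kappa}). The domain becomes a disc, and we get $\kappa(c)\le\pi\log(1/\xi)$. For uniform trees this reads $\kappa(1)\le\pi x_*$.
\end{exam}

\begin{exam}
Take an edge and attach $j$ pendant paths of length two to each of its ends. Both ends have $\alpha=1+j/(1-\lambda^2)$, and the smallest positive eigenvalue solves $\lambda\alpha=1$. It is asymptotic to $1/j$. So a small eigenvalue can come from weight instead of length. The chains of Lemma \ref{lem:chain} combine the two effects, and (\ref{hj}) gives the best proportion at each point of the path.
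\end{exam}

\end{document}
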